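# On the Fast Convergence of Primal-Dual Interior Point Methods for Linear Programming without a Centrality Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tapia and Dennis proved Q-superlinear convergence of the duality gap in the feasible primal-dual interior point method. They assumed that the iterates converge to a strictly complementary solution and stay in a wide neighborhood of the central path. We replace these assumptions by three weaker conditions on the two algorithmic parameters, which can be met at every iteration without a line search. Two of them hold when the centering parameter is proportional to the gap. The third requires the untaken fraction of the step to the boundary to be at least a fixed, arbitrarily small multiple of the gap ratio at the boundary.

Under these conditions, from any strictly feasible start on any linear program, the gap tends to zero. It does so Q-superlinearly exactly when the step fraction tends to one. If the centering parameter is proportional to the gap, the third condition is *equivalent* to the neighborhood assumption. Under it the iterates converge to a strictly complementary solution, Q-quadratically when the untaken fraction is at most a constant times the gap. None of the three conditions can be deleted. In particular, for every fixed step fraction, the method without centering can converge to a nonoptimal point.

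**Keywords:** Linear programming, Primal-dual interior point algorithms, Degeneracy, Fraction-to-the-boundary rule, Q-superlinear and Q-quadratic convergence.

**Abbreviated Title:** Fast convergence without a centrality assumption

## 1 Introduction

We study the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $1\le m<n$. A pair $z=(x,y)$ is *feasible* if $Ax=b$, $y-c\in\operatorname{range}(A^T)$ and $z\ge0$. It is *strictly feasible* if also $z>0$. We assume throughout that a strictly feasible pair exists. A feasible pair is optimal exactly when its duality gap $g=x^Ty$ vanishes.

The primal-dual method of Kojima, Mizuno and Yoshise [8] has two parameters: a centering parameter $\sigma_k$ and the fraction $\tau_k$ of the step to the boundary that is taken. Let

$$
\eta_k=\frac{x_k^Ty_k/n}{\min_i\,[x_k]_i[y_k]_i}\ \ge 1 .
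$$

The main theorem of Zhang, Tapia and Dennis [22, Theorem 3.1] gives Q-superlinear convergence of the gap when $\sigma_k\to0$ and $\tau_k\to1$. It assumes that the iterates converge, that the limit is strictly complementary, and that $\{\eta_k\}$ is bounded. Their quadratic result [22, Theorem 4.1] assumes convergence to a nondegenerate, strictly complementary solution. They observed bounded $\eta_k$ in experiments in which nothing enforced it, and left this for further study.

Subsequent work disposed of the other assumptions by relying on the bound on $\eta_k$. Güler and Ye [4] derived strict complementarity from it. Zhang and Tapia [20] removed convergence of the iterates and nondegeneracy from the rate theory for the gap. Tapia, Zhang and Ye [15] proved convergence of the iterates under slightly stronger assumptions.

A second group of papers designs algorithms that enforce centrality. These include Zhang and Tapia [21], Ye, Güler, Tapia and Zhang [19], Mehrotra [11] and Gonzaga [3]; see Potra [13] for Q-rates of the iterates. Tütüncü [17] obtained Q-quadratic convergence on degenerate problems without following the central path, using different directions that minimize a potential function. Kojima, Megiddo and Mizuno [7] gave steplength rules that use neither a neighborhood nor a potential function, and proved global convergence and polynomiality for them.

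To our knowledge, no earlier result proves a superlinear rate for the method of [22], on a general linear program and from an arbitrary strictly feasible start, without assuming or enforcing centrality. We do so under three conditions on the parameters, (C1)–(C3) below, all of which follow from the hypotheses of [22, Theorem 3.1]. For example, let $\hat\rho_k$ be the ratio of the gap at the boundary point of the current search ray to the current gap $g_k$, and take

$$
\sigma_k=\min(\tfrac12,\,g_k),\qquad \tau_k=\max(0.9995,\ 1-\hat\rho_k-g_k). \tag{1.2}
$$

Every step then goes at least 99.95% of the way to the boundary, and centrality is never measured. We prove that $\{\eta_k\}$ is nevertheless bounded and that the iterates converge Q-quadratically to a strictly complementary solution, however degenerate the problem is.

Section 2 sets out the algorithm and the conditions. Sections 3 and 4 treat superlinear and quadratic convergence. Section 5 shows that each condition is needed, and Section 6 lists what remains open.

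## 2 The Algorithmic Framework

Let $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. Write $e$ for the vector of ones and $\circ$ for the componentwise product. At a strictly feasible pair, the search direction solves

$$
A\Delta x=0,\quad \Delta y\in\operatorname{range}(A^T),\quad Y\Delta x+X\Delta y=\mu e-XYe,\qquad \mu=\sigma g/n. \tag{2.1}
$$

Put $p=X^{-1}\Delta x$ and $q=Y^{-1}\Delta y$. The step to the boundary is $\hat\alpha=-1/\min_i\min(p_i,q_i)$.

**Algorithm 1** *Start from any strictly feasible $z_0$. At iteration $k$, choose $\sigma_k\in[0,\bar\sigma]$ and solve (2.1). Then choose $\tau_k\in[\underline\tau,1)$ and set*

$$
z_{k+1}=z_k+\alpha_k\Delta z_k,\qquad \alpha_k=\tau_k\hat\alpha_k .
$$

Here $\bar\sigma<1$ and $\underline\tau>0$ are arbitrary constants. Apart from these bounds, this is the algorithm of [22]. When $k$ is fixed we omit it, mark the next iterate by $+$, and use subscripts for components. Constants in $O(\cdot)$ may depend on the problem and the run, but not on $k$. We write

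$$
v=XYe,\qquad u=v/g,\qquad \rho=g^+/g,\qquad \hat\rho=1-\hat\alpha(1-\sigma).
$$

Thus $1/\eta=n\min u$.

**Proposition 2.1** *At every iteration:*

1. *$\Delta x^T\Delta y=0$ and $v^+=(1-\alpha)v+\alpha\mu e+\alpha^2\Delta x\circ\Delta y$.*
2. *$\hat\alpha$ is finite, $0\le\hat\rho<1$, and $\rho=1-\alpha(1-\sigma)=1-\tau+\tau\hat\rho$.*
3. *If $\alpha\le 3/2$, then $v^+\ge(1-\tau)(v+2\alpha\mu e)/4$.*

**Proof:** Part 1 follows from (2.1). Summing its components gives $\rho=1-\alpha(1-\sigma)$. Since $\sum v_i(p_i+q_i)=-(1-\sigma)g<0$, the step $\hat\alpha$ is finite. The gap at the boundary is $\hat\rho g\ge0$. This proves part 2.

The numbers $1+\alpha p_i$ and $1+\alpha q_i$ are at least $1-\tau$, and their sum is $2-\alpha+\alpha\mu/v_i$. Their product $v_i^+/v_i$ is at least $1-\tau$ times half this sum, which gives part 3. □

Our conditions are that, for some $c_1,c_2,c_3>0$ and some sequence $\varepsilon_k\to0$,

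$$
\sigma_k\ \ge\ c_1g_k-1/\eta_k, \tag{C1}
$$

$$
\sigma_k\ \le\ c_2g_k+\varepsilon_k/\eta_k, \tag{C2}
$$

$$
1-\tau_k\ \ge\ c_3\hat\rho_k. \tag{C3}
$$

Each bounds a parameter by quantities that are known when that parameter is chosen. The choice $\sigma_k=\min(\bar\sigma,cg_k)$, with $c,\bar\sigma>0$, satisfies (C1) and (C2) without reference to $\eta_k$. Tying the step fraction to the gap at the boundary is in the spirit of Mehrotra's steplength heuristic [10].

**Proposition 2.2** *If $\{\eta_k\}$ is bounded, then (C1) and (C3) hold. If also $\sigma_k\to0$, then (C2) holds.*

**Proof:** Condition (C1) holds because $g_k\le g_0$. For (C2), take $\varepsilon_k=\sigma_k\eta_k$. For (C3), let $i$ attain the minimum defining $\hat\alpha$. One of $1+\alpha p_i$, $1+\alpha q_i$ equals $1-\tau$, and the other is at most $2+\alpha\mu/v_i$. Since $\alpha\le1/(1-\bar\sigma)$,

$$
\frac{\hat\rho g}{n\eta^+}\le\frac{g^+}{n\eta^+}\le v_i^+\le(1-\tau)\Bigl(2+\frac1{1-\bar\sigma}\Bigr)g. \qquad\square
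$$

Suppose that (C3) holds, and put $\kappa=c_3/(1+c_3)$ and $c_0=\kappa/4$. Proposition 2.1 gives $1-\tau\ge\kappa\rho$ and

$$
v^+\ge c_0\rho\,(v+2\alpha\mu e),\qquad u^+\ge c_0u\qquad\text{whenever }\alpha\le3/2. \tag{2.2}
$$

A single product $x_iy_i$ can shrink by a constant factor at any step, so we shall follow sums of the smallest products. For a positive vector $w$ and $\ell<n$, let $w_{(\ell)}$ be its $\ell$-th smallest component. Let $J$ index its $\ell$ smallest components, and let $S_\ell(w)$ be their sum. Any $\ell$-element index set either equals $J$ or contains an index outside $J$. Hence $w^+\ge c_0w$ implies

$$
S_\ell(w^+)\ge c_0S_\ell(w),\qquad S_\ell(w^+)\ge\min\Bigl\{\sum_{i\in J}w_i^+,\ c_0w_{(\ell+1)}\Bigr\}. \tag{2.3}
$$

Call a nonempty index set $J$ *$(\epsilon,\delta)$-small* if $\sum_{i\in J}u_i\le\epsilon$ and $u_i\ge\delta$ for all $i\notin J$.

**Lemma 2.1** *Assume (C3), and that $\alpha_k\le3/2$ for large $k$. Suppose that for each $\delta>0$ there is an $\epsilon>0$ such that, for all large $k$, every $(\epsilon,\delta)$-small set $J$ satisfies*

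$$
\alpha\,\Delta x_J^T\Delta y_J\ge-\mu/2. \tag{2.4}
$$

*Then $\{\eta_k\}$ is bounded.*

**Proof:** We may take $\epsilon\le1/(2n)$. For such a set $J$, Proposition 2.1 gives

$$
\sum_Jv_i^+-\rho\sum_Jv_i=\alpha\mu\Bigl(|J|-n\sum_Ju_i\Bigr)+\alpha^2\Delta x_J^T\Delta y_J\ge0 .
$$

That is, $\sum_Ju_i^+\ge\sum_Ju_i$.

Suppose that $\{\eta_k\}$ is unbounded, and let $\ell$ be the largest index with $\liminf_k u_{(\ell)}=0$. Then $\ell<n$, and $u_{(\ell+1)}\ge\delta$ for some $\delta>0$ and all $k$. Put $S_k=S_\ell(u_k)$. By (2.2) and (2.3), for large $k$ we have $S_{k+1}\ge\min(S_k,c_0\delta)$ if $S_k\le\epsilon$, and $S_{k+1}\ge c_0\epsilon$ otherwise. Thus $S_k$ is bounded away from zero, contrary to $S_k\le\ell u_{(\ell)}$. □

## 3 Superlinear Convergence

**Theorem 3.1** *Let $\{z_k\}$ be generated by Algorithm 1 with parameters satisfying (C1)–(C3). Then $g_k\to0$, $\hat\alpha_k\to1$ and $\hat\rho_k\to0$. More precisely, $\beta_k:=(g_k+\sigma_k)\eta_k\to0$ and*

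$$
\hat\rho_k=O(\beta_k),\qquad \frac{g_{k+1}}{g_k}=1-\tau_k+O(\beta_k). \tag{3.1}
$$

*In particular, $g_k\to0$ Q-superlinearly if and only if $\tau_k\to1$.*

By Proposition 2.2, this contains [22, Theorem 3.1]. The essential conclusion is $\hat\rho_k\to0$: the steps to the boundary eventually stop being short, so (C3) never prevents $\tau_k\to1$. The proof uses four lemmas.

**Lemma 3.1** *Under (C1) and (C3), $g_k\to0$ and $\sum\alpha_k=\infty$.*

**Proof:** The two claims are equivalent, because $g_{k+1}=(1-\alpha_k(1-\sigma_k))g_k$ and $\sigma_k\le\bar\sigma<1$. Suppose that $g_k\downarrow g_\infty>0$. Then $\alpha_k\to0$.

By (2.1), $\Delta x_i\Delta y_i\le(\mu-v_i)^2/(4v_i)\le g^2/(4v_i)$. An $(\epsilon,\delta)$-small set $J$ therefore satisfies

$$
\Delta x_J^T\Delta y_J=-\sum_{i\notin J}\Delta x_i\Delta y_i\ge-\frac{ng_0}{4\delta}.
$$

If such a set exists, then $1/\eta\le n\epsilon$. For $\epsilon\le c_1g_\infty/(2n)$, condition (C1) then gives $\mu\ge c_1g_\infty^2/(2n)$. So (2.4) holds for large $k$, and $\{\eta_k\}$ is bounded.

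Now $\sum v_i(p_i^2+q_i^2)=\sum(\mu-v_i)^2/v_i$ gives $|p_i|,|q_i|\le n^{3/2}\eta$. Hence $\alpha_k$ is bounded away from zero, a contradiction. □

The gap is an affine function on the feasible set. Indeed, for any feasible $\bar z$,

$$
g=\bar y^Tx+\bar x^Ty-\bar x^T\bar y. \tag{3.2}
$$

Taking $\bar z>0$ shows that the feasible pairs with gap at most a given number form a compact set.

Next take for $\bar z$ a strictly complementary optimal pair, which exists by the Goldman–Tucker theorem [2]. Let $\mathcal B=\{i:\bar x_i>0\}$, and let $\mathcal N$ be its complement. Rename the variables by

$$
(\xi_i,\zeta_i)=(x_i,y_i)\ \ (i\in\mathcal B),\qquad (\xi_i,\zeta_i)=(y_i,x_i)\ \ (i\in\mathcal N).
$$

Then (3.2) reads $g=\bar\xi^T\zeta$ with $\bar\xi>0$. So optimal pairs have $\zeta=0$, and the iterates satisfy $\zeta=O(g)$ and $\xi=O(1)$. We do not yet have any lower bound on $\xi$.

Let $\mathcal L$ be the space $\operatorname{null}(A)\times\operatorname{range}(A^T)$ in the new labeling. For $(f,h),(f',h')\in\mathcal L$,

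$$
f^Th=0,\qquad f^Th'+f'^Th=0. \tag{3.3}
$$

The next lemma finds a nearby optimal pair that is almost dominated by the current pair. It looks for a gap among the magnitudes of the components, as is done in layered least squares methods [18].

**Lemma 3.2** *For each $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. For every strictly feasible $z$ with sufficiently small gap $g$, there is an optimal $z^*$ with*

$$
z^*\le(1+\theta/2)z,\qquad \|z-z^*\|_\infty\le C_\theta g .
$$

**Proof:** For $I\subseteq\{1,\dots,2n\}$, let $\Omega_I$ be the polyhedron of optimal pairs with $z_I=0$. By Hoffman's error bound [6], there is an $H\ge1$ such that

$$
\operatorname{dist}_\infty(z,\Omega_I)\le H\max(g,\|z_I\|_\infty)
$$

for all feasible $z$ and all nonempty $\Omega_I$. If $\Omega_I$ is empty, compactness bounds $\max(g,\|z_I\|_\infty)$ below by a constant $\delta_0>0$.

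Let $M=2H/\theta$. One of the $2n+1$ intervals $(M^jg,M^{j+1}g]$, $0\le j\le 2n$, contains no component of $z$. For this $j$, put $I=\{i:z_i\le M^jg\}$. If $M^{2n}g<\delta_0$, then $\Omega_I$ is nonempty and contains a point $z^*$ with $\|z-z^*\|_\infty\le HM^jg$. For $i\in I$ we have $z_i^*=0$. For $i\notin I$ we have $HM^jg\le\theta z_i/2$. □

Given $\theta$ and an iterate with small gap, take $z^*=(\xi^*,0)$ from Lemma 3.2 and define

$$
d=\xi-\xi^*,\qquad f=d+\Delta\xi,\qquad h=\zeta+\Delta\zeta .
$$

Then $d=O(g)$, and both $(d,\zeta)$ and $(f,h)$ lie in $\mathcal L$. Equation (2.1) becomes

$$
\zeta\circ f+\xi\circ h=r,\qquad r:=\mu e+\zeta\circ d,\qquad \|r\|_\infty\le\mu+O(g^2). \tag{3.4}
$$

**Lemma 3.3** *If $1-\alpha\ge\theta$ and $1-\tau\ge\theta$, then for every index set $J$,*

$$
\sum_Jv_i^+\ \ge\ (1-\alpha)^2\sum_Jv_i+\frac{\alpha\theta}2\sum_J(\mu+v_i)-\alpha^2\sum_{i\notin J}\frac{r_i^2}{4v_i}. \tag{3.5}
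$$

**Proof:** Multiply $\xi^+=(1-\alpha)\xi+\alpha f+\alpha\xi^*$ by $\zeta^+=(1-\alpha)\zeta+\alpha h$. This gives

$$
v_i^+=(1-\alpha)^2v_i+\alpha\bigl[(1-\alpha)r_i+\xi_i^*\zeta_i^+\bigr]+\alpha^2f_ih_i .
$$

Let $t=\xi_i^*/\xi_i\in[0,1+\theta/2]$. Then $r_i=\mu+(1-t)v_i$, and $\xi_i^*\zeta_i^+\ge\theta tv_i$ because $\zeta^+\ge(1-\tau)\zeta$. The quantity $(1-\alpha)(1-t)+\theta t$ is at least $\theta$ if $t\le1$, and at least $\theta/2$ if $t>1$. So the bracket is at least $\theta(\mu+v_i)/2$.

Finally, $\sum_Jf_ih_i=-\sum_{i\notin J}f_ih_i$ by (3.3), and $f_ih_i\le r_i^2/(4v_i)$ by (3.4). □

Inequality (3.5) says that, up to an error term, the small products together decay no faster than the *square* of the gap, and gain something at each step. The next lemma accumulates these gains.

**Lemma 3.4** *Under (C1)–(C3), $g_k\eta_k\to0$.*

**Proof:** By Lemma 3.1 and (C2), $\sigma_k\to0$. Thus $\alpha_k\le3/2$ for large $k$, and (2.2) applies. Put $\omega=v/g^2$, so that $\min\omega=1/(ng\eta)$. By (2.2) and (C1),

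$$
\omega^+\ge c_0\omega/\rho\ge c_0\omega,\qquad \mu+v_i\ge\gamma g^2\ \text{ for all } i,\quad\text{where }\gamma=c_1/n. \tag{3.6}
$$

Suppose that $\min\omega_k$ does not tend to infinity. Let $\ell$ be the largest index with $\liminf_k\omega_{(\ell)}<\infty$. Since $\omega_{(n)}\ge1/(ng)$, we have $\ell<n$ and $\omega_{(\ell+1)}\to\infty$. Put $S_k=S_\ell(\omega_k)$ and fix $R>0$. We claim that there is a $c'>0$ such that, for large $k$,

$$
S_k\le R\quad\Longrightarrow\quad S_{k+1}\ge\min(R,\ S_k+c'\alpha_k). \tag{3.7}
$$

Let $\rho_*=\min(1/2,\,c_0\gamma/R)$.

*Case 1: $\rho\le\rho_*$.* Here $\alpha\ge1/2$. By (2.2) and (3.6), $\omega_i^+\ge c_0\gamma/\rho\ge R$ for every $i$.

*Case 2: $\rho>\rho_*$.* Here $1-\tau\ge\kappa\rho_*$, and $1-\alpha=\rho-\alpha\sigma\ge\rho_*/2$ for large $k$. Apply Lemma 3.3 with $\theta=\kappa\rho_*/2$, letting $J$ index the $\ell$ smallest components of $\omega$.

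From $S_k\le R$ we get $1/\eta\le nRg$. Hence (C2) gives $\mu=O(g^2)$, and so $r=O(g^2)$. The last sum in (3.5) is therefore $O(g^2/\omega_{(\ell+1)})=o(g^2)$. Also $(1-\alpha)^2\ge\rho^2-2\alpha\sigma$. Consequently,

$$
\sum_Jv_i^+\ \ge\ \rho^2\sum_Jv_i+\alpha g^2\bigl(\theta\gamma/2-2\sigma R-o(1)\bigr).
$$

Dividing by $\rho^2g^2\le g^2$ gives $\sum_J\omega_i^+\ge S_k+\alpha\theta\gamma/4$ for large $k$. Since eventually $c_0\omega_{(\ell+1)}\ge R$, inequality (2.3) proves (3.7).

Because $\sum\alpha_k=\infty$, (3.7) shows that $S_k\ge R$ for arbitrarily large $k$. After such an iteration $S_k$ stays at or above $c_0R$: it cannot decrease while it is below $R$, and $S_{k+1}\ge c_0S_k$. As $R$ is arbitrary, $S_k\to\infty$. This contradicts $S_k\le\ell\omega_{(\ell)}$. □

**Proof of Theorem 3.1:** Lemma 3.1 gives $g_k\to0$. Lemma 3.4 and (C2) give $\beta_k\to0$. Use (3.4) with $\theta=1$. Since $f^Th=0$,

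$$
\sum_iv_i\bigl[(f_i/\xi_i)^2+(h_i/\zeta_i)^2\bigr]=\sum_ir_i^2/v_i .
$$

Hence $|f_i|/\xi_i$ and $|h_i|/\zeta_i$ are at most $\sqrt n\,\|r\|_\infty/\min v=O(\beta)$. Also $|d_i|/\xi_i=|d_i|\zeta_i/v_i=O(\beta)$. Thus

$$
\Delta\xi_i/\xi_i=O(\beta),\qquad \Delta\zeta_i/\zeta_i=-1+O(\beta). \tag{3.8}
$$

It follows that $\hat\alpha=1+O(\beta)$. As $\sigma\le\beta$, we obtain $\hat\rho=O(\beta)$. Part 2 of Proposition 2.1 completes the proof of (3.1). □

The theorem shows that a very slight modification makes any schedule of step fractions succeed.

**Corollary 3.1** *Let $\{t_k\}\subset(0,1)$ tend to one, and let $c_3\in(0,1)$ be arbitrarily small. If $\sigma_k$ satisfies (C1) and (C2), and $\tau_k=\min(t_k,\,1-c_3\hat\rho_k)$, then $g_k\to0$ Q-superlinearly from every strictly feasible start.*

**Proof:** Condition (C3) holds and $\inf\tau_k>0$. By Theorem 3.1, $\hat\rho_k\to0$, so $\tau_k\to1$. □

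## 4 Quadratic Convergence

We now take the centering parameter proportional to the gap. In this case the centrality assumption of [22] is equivalent to a scalar inequality on the step fraction.

**Theorem 4.1** *Let $\{z_k\}$ be generated by Algorithm 1 with $c_1g_k\le\sigma_k\le c_2g_k$ for some $c_1,c_2>0$. Then $\{\eta_k\}$ is bounded if and only if (C3) holds for some $c_3>0$. In that case:*

1. *$\{z_k\}$ converges to a strictly complementary optimal pair $z_\infty$.*
2. *$\|z_k-z_\infty\|/g_k$ is bounded and bounded away from zero.*
3. *$\hat\rho_k=O(g_k)$ and $g_{k+1}/g_k=1-\tau_k+O(g_k)$.*

*Hence, under (C3), both $\{g_k\}$ and $\{z_k\}$ converge Q-quadratically if and only if $1-\tau_k=O(g_k)$.*

Necessity of (C3) is Proposition 2.2. For the rest of this section we assume (C3) and the stated bounds on $\sigma_k$. Theorem 3.1 then applies, with $\beta_k=O(g_k\eta_k)$. We use (3.4) with $\theta=1$, so that $r=O(g^2)$.

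**Lemma 4.1** *The sequence $\{\xi_k\}$ converges to a positive vector.*

**Proof:** By (3.8), $v_i^+/v_i=1-\alpha+O(\beta)=\rho+O(\beta)$. Together with (3.6), this gives

$$
\frac{\omega_i^+}{\omega_i}\ge\max\Bigl\{\frac{c_0}\rho,\ \frac1\rho-\frac{O(\beta)}{\rho^2}\Bigr\}.
$$

For large $k$, (3.1) gives $\rho\le1-\underline\tau/2$. The maximum is then at least $2$ if $\rho\le c_0/2$, and at least $1+\underline\tau/4$ otherwise. So $\min\omega_k$ grows geometrically, and $\sum\beta_k<\infty$. By (3.8), each $\xi_i$ is a convergent infinite product of positive factors $1+O(\beta_k)$, and its limit is positive. □

The next estimate is familiar when $\eta$ is bounded [11, 19]. Here we need it before that is known. We use the theorem of Dikin, Stewart and Todd [1, 14, 16]: for $A$ of full row rank, the matrices $A^T(ADA^T)^{-1}AD$ are bounded uniformly over all positive diagonal matrices $D$.

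**Lemma 4.2** *$h=O(g^2)$.*

**Proof:** Let $D=XY^{-1}$ and $G=A^T(ADA^T)^{-1}A$. The matrix $G$ is symmetric and $GD$ is uniformly bounded. Hence, for some constant $\chi$,

$$
|G_{ij}|\le\chi\min(y_j/x_j,\ y_i/x_i).
$$

Solving (3.4) in the original variables gives $y+\Delta y-y^*=GY^{-1}r$. For $i\in\mathcal B$ this says that $h_i=\sum_jG_{ij}r_j/y_j$.

The coefficient $|G_{ij}|/y_j$ is at most $\chi/x_j$ for $j\in\mathcal B$, and at most $\chi y_i/(x_iy_j)$ for $j\in\mathcal N$. Both are bounded by Lemma 4.1. So $h_i=O(g^2)$.

For $i\in\mathcal N$, exchange $x$ and $y$, and replace $A$ by a matrix whose rows form a basis of $\operatorname{null}(A)$. □

**Proof of Theorem 4.1:** Lemma 4.1 and $\zeta=O(g)$ prove statement 1.

To bound $\eta_k$, we verify (2.4). Let $J$ be $(\epsilon,\delta)$-small, with complement $K$. The constants below may depend on $\delta$, but not on $\epsilon$, $J$ or $k$.

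Since $\xi$ is bounded above and away from zero, $\zeta_J=O(\epsilon g)$, and $1/\zeta_i=O(1/g)$ for $i\in K$. Then (3.4) and Lemma 4.2 give $f_K=O(g)$. Using $f^Th=0$, we find

$$
\Delta x_J^T\Delta y_J=(f-d)_J^T(h-\zeta)_J=-f_K^Th_K-d_J^Th_J+d_J^T\zeta_J-f_J^T\zeta_J .
$$

The first two terms are $O(g^3)$, and the third is $O(\epsilon g^2)$.

For the fourth term, recall that $(d,\zeta)\in\mathcal L$. So $\zeta_J$ is in the range of the linear map $(f',h')\mapsto h'_J$ on $\mathcal L$. There are only finitely many such maps. Hence there is an $(f',h')\in\mathcal L$ with $h'_J=\zeta_J$ and norm $O(\epsilon g)$. By (3.3),

$$
f_J^T\zeta_J=-f_K^Th'_K-f'^Th=O(\epsilon g^2).
$$

Thus $\Delta x_J^T\Delta y_J=O((\epsilon+g)g^2)$, while $\mu\ge c_1g^2/n$. So (2.4) holds for small $\epsilon$ and large $k$. By Lemma 2.1, $\{\eta_k\}$ is bounded.

Now $\beta_k=O(g_k)$, and (3.1) gives statement 3. By (3.8), $\Delta z_k=O(g_k)$. Since eventually $g_{k+1}\le(1-\underline\tau/2)g_k$, summation gives $\|z_k-z_\infty\|=O(g_k)$. Conversely, $g_k=O(\|z_k-z_\infty\|)$ by (3.2). This proves statement 2, and the final assertion follows. □

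**Corollary 4.1** *Let $\sigma_k=\min(\bar\sigma,cg_k)$, with $c>0$ and $\bar\sigma\in(0,1)$. Let the start be any strictly feasible pair and let $\underline\tau\in(0,1)$.*

1. *If $\tau_k=\underline\tau$, then $\{\eta_k\}$ is bounded, the iterates converge to a strictly complementary solution, and $g_{k+1}/g_k\to1-\underline\tau$.*
2. *If $\tau_k=\max(\underline\tau,\,1-\hat\rho_k-g_k)$, then $\{\eta_k\}$ is bounded and the iterates converge Q-quadratically to a strictly complementary solution.*

**Proof:** In both cases (C3) holds with $c_3=1-\underline\tau$. In the second case, $1-\tau_k\le\hat\rho_k+g_k=O(g_k)$. □

This proves the claim made about (1.2).

## 5 Necessity of the Conditions

### 5.1 Conditions (C2) and (C3)

**Proposition 5.1** *Consider the problem of minimizing $x_3$ subject to $x_1+x_2+x_3=1$ and $x\ge0$. Algorithm 1 has runs of the following two kinds, each with $g_k\to0$, $\sigma_k\to0$ and $\limsup\hat\rho_k=\limsup g_{k+1}/g_k=1$:*

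*(a) (C1) and (C2) hold, and $\tau_k\to1$;*

*(b) (C1) and (C3) hold.*

**Proof:** Write $y=(s,s,1+s)$ and $t=x_3$, so that $g=s+t$. Start with $g_0\le1/16$ and $x_1\ne x_2$. We need two facts.

First, if $\sigma=0$, then solving (2.1) gives $p_1=p_2$ and $\Delta s=-s(1+s)/(1+s-t)$. The variable $s$ determines $\hat\alpha$, the ratio $x_1/x_2$ is unchanged, and

$$
\hat\rho=\frac t{1+s},\qquad s^+=(1-\tau)s,\qquad t^+=t\Bigl(1-\tau+\frac{\tau g}{1+s}\Bigr). \tag{5.1}
$$

Second, for any $\sigma$, the pair $(\Delta t,\Delta s)$ solves a $2\times2$ system with bounded data and determinant $1+s-t\ge1/2$. So $\Delta t$ is bounded. Moreover,

$$
x_1p_1+x_2p_2=-\Delta t,\qquad p_1-p_2=\frac\mu s\Bigl(\frac1{x_1}-\frac1{x_2}\Bigr).
$$

Hence, for a fixed ratio $x_1/x_2\neq1$, we have $\hat\alpha\to0$ as $\mu/s\to\infty$.

We build each run in stages $j=1,2,\dots$. Let $I_j=[1-2^{-j},1-2^{-j-1}]$ in case (a), and $I_j=[1/2,3/4]$ in case (b). Whenever we choose $\tau\in I_j$, we avoid the at most one value that makes $x_1^+=x_2^+$.

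Each stage begins with steps using $\sigma=g$ and $\tau\in I_j$, until $g\le2^{-j}$ and $g\eta\le1$. By Lemmas 3.1 and 3.4, this takes finitely many steps. Note that (C1) holds with $c_1=1$, for any $\sigma$, as long as $g\eta\le1$.

(a) Take one step with $\sigma=0$ and $\tau\ge1-2^{-j}$. As $\tau\to1$, (5.1) shows that $s^+\to0$ while $g^+$ has a positive limit. So $\tau$ can be chosen such that the following step, with $\sigma=g$ and a fraction in $I_j$, has $\hat\rho\ge1-2^{-j}$. That step ends the stage.

(b) Take steps with $\sigma=0$ and $1-\tau=\hat\rho$. By (5.1), each divides $s/t$ by at least $1+\tau$. Each also has $\rho\le2\hat\rho\le1/8$, and $\eta^+\le8\eta$ by Proposition 2.1. So $g\eta\le1$ persists. Once $s/g$ is small enough, the choice $\sigma=\sqrt{s/g}$ satisfies $\sigma\le2^{-j}$ and makes $\mu/s=\frac13\sqrt{g/s}$ so large that $\hat\rho\ge1-2^{-j}$. End the stage with this step and $\tau\in I_j$. Throughout, (C3) holds with $c_3=1/4$. □

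Run (a) shows that $\sigma_k\to0$ and $\tau_k\to1$ alone do not give Q-superlinear convergence, even when the gap tends to zero.

### 5.2 Condition (C1)

With $\sigma_k=0$, Algorithm 1 is the damped Newton method, also called primal-dual affine scaling. Its global behavior was reported in [22] to be reasonable in experiments. Failures of affine scaling are known for the primal method with long steps [9] and for primal-dual methods in semidefinite programming [12]. We know of no earlier example for the primal-dual method in linear programming.

**Theorem 5.1** *For every $\tau\in(0,1)$ there are a linear program with $m=5$ and $n=26$, and a strictly feasible start, for which Algorithm 1 with $\sigma_k=0$ and $\tau_k=\tau$ converges to a pair with positive duality gap.*

Such a run satisfies (C2) and (C3). The idea is to make one primal variable and its dual slack block alternately, so that their product shrinks by about $1-\tau^2$ at each step while the steplengths are summable. Notation introduced in the proof is local to it.

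**Proof:** *Step 1: a model recurrence.* For constants $\nu$ and $M>0$, consider

$$
\begin{aligned}
\alpha&=\tau\,(y^0+Mx^0)/|\varphi_1|, & t^+&=t-\alpha,\\
\varphi_2^+&=\varphi_2+3\alpha t+(\nu-1)\alpha^2, & \varphi_1^+&=\varphi_1+\alpha\varphi_2+\alpha^2t+\nu\alpha^3,\\
(x^0)^+&=(1-\tau\operatorname{sgn}\varphi_1)\,x^0, & (y^0)^+&=(1+\tau\operatorname{sgn}\varphi_1)\,y^0 .
\end{aligned} \tag{5.2}
$$

We find a value of $\nu$ for which (5.2) has a self-similar orbit.

Let $\lambda=(1-\tau^2)^{1/4}$. For $\epsilon>0$, put $\alpha_{2i}=\lambda^i$ and $\alpha_{2i+1}=\epsilon\lambda^i$, and define

$$
t_k=\sum_{j\ge k}\alpha_j,\quad S_k=\sum_{j\ge k}\alpha_j^2,\quad P_k=t_k^3+\sum_{j\ge k}\alpha_j^2t_j,\quad Q_k=\sum_{j\ge k}\alpha_jS_{j+1}.
$$

For any $\gamma$, direct substitution shows that the sequences

$$
t=t_k,\qquad \varphi_2=\tfrac12(\gamma S_k-3t_k^2),\qquad \varphi_1=\tfrac12(P_k-\gamma Q_k)
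$$

satisfy their three recurrences in (5.2), with $\alpha=\alpha_k$ and $\nu=-(1+\gamma)/2$.

Put $W=(1-\lambda)^2/(1-\lambda^2)$. Summing geometric series gives, as $\epsilon\to0$,

$$
\frac{Q_2}{P_2}=\frac{Q_0}{P_0}\to\frac{\lambda^2}{2+\lambda^2}\,W,\qquad \frac{Q_1-Q_2}{P_1-P_2}\to\frac W3 .
$$

The second limit is the larger. We can therefore fix $\epsilon$ so that $Q_1/P_1>Q_0/P_0$. Take

$$
\gamma=\frac{P_0+\epsilon P_1}{Q_0+\epsilon Q_1}.
$$

Then the first two values of $\varphi_1$ are $\Phi$ and $-\Phi/\epsilon$, for some $\Phi>0$.

Start with $y^0=Mx^0=\Phi/(2\tau)$. The first step leaves $y^0+Mx^0$ unchanged, so the rule for $\alpha$ in (5.2) produces $1$ and then $\epsilon$, as required. These two steps multiply $(t,\varphi_2,\varphi_1,x^0,y^0)$ componentwise by $(\lambda,\lambda^2,\lambda^3,\lambda^4,\lambda^4)$.

*Step 2: the linear program.* The variables are a scalar pair $(x^0,y^0)$ and five blocks $(x^j,y^j)\in\mathbf R^5\times\mathbf R^5$. The constraints are

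$$
e^Tx^j+a_jx^0=b_j,\qquad j=1,\dots,5 .
$$

The iteration depends only on $A$ and the current pair. We may therefore choose the starting pair last, and then set $b=Ax$ and $c=y$ at that pair.

Let $\hat z\in\mathbf R^{50}$ collect the blocks. Consider block directions $U=(U_x,U_y)$ with $e^TU_x^j=0$ and $U_y^j=\delta_j(U)e$. For $\hat z>0$, the map $\mathcal JU=YU_x+XU_y$ is an isomorphism from this space onto $\mathbf R^{25}$. Define a direction $T_1$ and a commutative product $*$ by

$$
\mathcal JT_1=-XYe,\qquad \mathcal J(U*V)=-(U_x\circ V_y+V_x\circ U_y).
$$

Put

$$
T_2=T_1*T_1,\quad T_3=T_1*T_2,\quad T_4=T_1*T_3,\quad T_5=T_2*T_2 .
$$

Let $L(U)=\sum_ja_j\delta_j(U)$ and $\varphi_i=L(T_i)$. These are analytic functions of $\hat z$. We claim that $a$ and a point $\hat z^\circ>0$ can be chosen so that

$$
(\varphi_1,\dots,\varphi_5)=(0,0,0,\nu,-1-4\nu)\quad\text{at }\hat z^\circ, \tag{5.3}
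$$

and so that $\varphi_1,\varphi_2,\varphi_3$ have independent gradients there.

Consider one block. Put $w_i=1/y_i$ and suppose that $\sum x_i=\sum x_iw_i=1$. Let $E$ denote the average with weights $x_iw_i$, and represent $U$ by $(\psi,\delta)$ with $\psi=X^{-1}U_x$. With operations taken componentwise,

$$
T_1=(w-1,-1),\qquad (\psi,\delta)*(\psi',\delta')=\bigl(-w(F-EF),\,-EF\bigr),\quad F=\delta'\psi+\delta\psi' .
$$

Put $s=Ew-1$, $\bar w=w-Ew$, $m_2=E\bar w^2$ and $m_3=E\bar w^3$. The $\psi$-parts of $T_2$ and $T_3$ are $2w\bar w$ and $2w(\bar w^2+\bar w-m_2)$. The $\delta$-parts of $T_1,\dots,T_5$ are

$$
-1,\qquad 2s,\qquad 2m_2-2s^2,\qquad 2m_3+2m_2-2sm_2+2s^3,\qquad -8sm_2. \tag{5.4}
$$

These five polynomials are linearly independent.

Fix $w=\frac13(1,2,3,4,5)$, and vary $x$ near $e/5$ subject to the two normalizations. By the nonsingularity of the Vandermonde matrix, $(s,m_2,m_3)$ fills an open set. So there are five blocks whose vectors (5.4) form a basis of $\mathbf R^5$. Some $a\ne0$ then gives (5.3).

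Multiplying $y^j$ by a positive scalar multiplies that block's vector (5.4) by the same scalar. In a block with $a_j\ne0$, vary this scalar, $s$ and $m_2$. The Jacobian of $(\varphi_1,\varphi_2,\varphi_3)$ with respect to these three parameters is nonsingular. This proves the claim.

*Step 3: the iteration near $\hat z^\circ$.* Solving (2.1) block by block gives

$$
\Delta\hat z=T_1+O(|\Delta x^0|),\qquad \Delta y^0=\varphi_1+M\Delta x^0,\qquad M=\sum_j\frac{a_j^2}{\sum_ix_i^j/y_i^j}>0 .
$$

Hence

$$
p^0=-\frac{\varphi_1+y^0}{y^0+Mx^0},\qquad q^0=-1-p^0. \tag{5.5}
$$

Complete $\varphi_1,\varphi_2,\varphi_3$ to an analytic chart by coordinates $\pi\in\mathbf R^{47}$ that vanish at $\hat z^\circ$. Introduce coordinates $(t,u_1,\dots,u_4,\pi)$ by

$$
\varphi_3=t,\quad \varphi_1=t^3u_1,\quad \varphi_2=t^2u_2,\quad x^0=t^4u_3,\quad y^0=t^4u_4 .
$$

We work near points with $t=0$, $\pi=0$, $u_1\ne0$ and $u_3,u_4>0$. Below, $O(t^i)$ means $t^i$ times an analytic function of these coordinates.

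For small $t>0$, (5.5) shows that $p^0$ and $q^0$ have opposite signs and exact order $1/t$. All other components of $p$ and $q$ are bounded. Therefore

$$
\alpha=\tau\,\frac{y^0+Mx^0}{|\varphi_1|}\,(1+O(t))=O(t),\qquad \hat z^+=\hat z+\alpha T_1+O(t^4).
$$

The variables $x^0$ and $y^0$ are multiplied by $1-\tau\operatorname{sgn}\varphi_1+O(t)$ and $1+\tau\operatorname{sgn}\varphi_1+O(t)$, respectively.

Let $RU=T_1*U$. At $\hat z+\alpha T_1$, the map $\mathcal J$ becomes $\mathcal J(I-\alpha R)$. So $T_1$ and $U*V$ become, exactly,

$$
(I-\alpha R)^{-1}\bigl[(1-\alpha)T_1+\tfrac12\alpha^2T_2\bigr]\qquad\text{and}\qquad (I-\alpha R)^{-1}(U*V).
$$

For $i\le3$, the coefficient of $\alpha^l$ in the new $T_i$ is thus a combination of products of at most $i+l$ factors $T_1$. The only products of at most three factors are $T_1,T_2,T_3$. Hence $L$ of a product of $N\le4$ factors is $O(t^{4-N})$. It follows that, modulo $O(t^{5-i})$, only the terms with $N=i+l\le4$ contribute to $\varphi_i^+$. Collecting them gives

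$$
\begin{aligned}
\varphi_1^+&=\varphi_1+\alpha\varphi_2+\alpha^2\varphi_3+\alpha^3\varphi_4+O(t^4),\\
\varphi_2^+&=\varphi_2+3\alpha\varphi_3+\alpha^2(5\varphi_4+\varphi_5)+O(t^3),\\
\varphi_3^+&=\varphi_3+\alpha(4\varphi_4+\varphi_5)+O(t^2).
\end{aligned}
$$

Also $\pi^+=\pi+O(t)$.

Consequently, wherever the limit of $t^+/t$ is positive, the iteration extends analytically across $t=0$ in the coordinates $(t,u,\pi)$. By (5.3), at $t=0$ and $\pi=0$ it acts on $u$ exactly as (5.2) does, with $M=M(\hat z^\circ)$.

*Step 4: a true orbit.* By Steps 1 and 3, two consecutive iterations define an analytic map $\Gamma$ with a fixed point $\mathsf p$. At $\mathsf p$ we have $t=0$, $\pi=0$, $u_1>0$ and $u_3,u_4>0$. The $t$-coordinate of $\Gamma$ is $t$ times a function whose value at $\mathsf p$ is $\lambda\in(0,1)$.

Thus $dt$ is a left eigenvector of $\Gamma'(\mathsf p)$ with eigenvalue $\lambda$. It therefore does not vanish on the invariant subspace $E^s$ that belongs to the eigenvalues of modulus less than one.

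We now use the stable manifold theorem for smooth maps [5, Section 5], which requires neither invertibility nor hyperbolicity. It provides a $C^1$ disc through $\mathsf p$, tangent to $E^s$, whose points have forward orbits that stay near $\mathsf p$ and converge to it.

This disc contains points with $t>0$ arbitrarily near $\mathsf p$. Start from one of them. Along its orbit $t$ remains positive, so the orbit is a run of Algorithm 1. It satisfies $x^0,y^0\to0$ and $\hat z\to\hat z^\circ>0$. The limiting gap is therefore positive. □

## 6 Concluding Remarks

The assumptions on the iterates in the Zhang–Tapia–Dennis theory can be replaced by conditions on the parameters. When the centering parameter is proportional to the gap and (C3) holds, Algorithm 1 keeps itself in a wide neighborhood of the central path. A barrier parameter of the order of the squared gap is small enough to allow quadratic convergence. It is also large enough to prevent the failure exhibited in Theorem 5.1.

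Our results concern feasible iterates and a common primal and dual steplength. They are asymptotic, and give no polynomial bound on the number of iterations before the fast rate sets in. The example of Theorem 5.1 uses a special starting point, and we do not claim that it is typical. Finally, although (C3) cannot be deleted from Theorem 3.1, we have not determined whether quadratic convergence always holds when $\sigma_k$ and $1-\tau_k$ are both simply taken proportional to $g_k$.

## References

[1] I. I. Dikin. On the speed of an iterative process (in Russian). *Upravlyaemye Sistemy*, 12:54–60, 1974.

[2] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[3] C. C. Gonzaga. The largest step path following algorithm for monotone linear complementarity problems. *Math. Prog.*, 76:309–332, 1997.

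[4] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Prog.*, 60:215–228, 1993.

[5] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[7] M. Kojima, N. Megiddo, and S. Mizuno. Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. *Math. Prog.*, 59:1–21, 1993.

[8] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 29–47. Springer, 1989.

[9] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, 7:34–46, 1997.

[10] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2:575–601, 1992.

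[11] S. Mehrotra. Quadratic convergence in a primal-dual method. *Math. of O.R.*, 18:741–751, 1993.

[12] M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. of O.R.*, 24:149–175, 1999.

[13] F. A. Potra. Q-superlinear convergence of the iterates in primal-dual interior-point methods. *Math. Prog.*, 91:99–115, 2001.

[14] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[15] R. A. Tapia, Y. Zhang, and Y. Ye. On the convergence of the iteration sequence in primal-dual interior-point methods. *Math. Prog.*, 68:141–154, 1995.

[16] M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[17] R. H. Tütüncü. Quadratic convergence of potential-reduction methods for degenerate problems. *Math. Prog.*, 90:169–203, 2001.

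[18] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Prog.*, 74:79–120, 1996.

[19] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang. A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. *Math. Prog.*, 59:151–162, 1993.

[20] Y. Zhang and R. A. Tapia. Superlinear and quadratic convergence of primal-dual interior-point methods for linear programming revisited. *J. Optim. Theory Appl.*, 73:229–242, 1992.

[21] Y. Zhang and R. A. Tapia. A superlinearly convergent polynomial primal-dual interior-point algorithm for linear programming. *SIAM J. Optim.*, 3:118–133, 1993.

[22] Y. Zhang, R. A. Tapia, and J. E. Dennis. On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. Technical Report TR90-6, Rice University, 1990 (revised 1991); *SIAM J. Optim.*, 2:304–324, 1992.
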